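\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Theorem \ref{thm:main} (informal)}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\XC}{XC}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Bal}{Bal}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\G}{\mathcal G}
\newcommand{\z}{\boldsymbol z}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dto}{\stackrel{D}{\longrightarrow}}

\title{Tracy--Widom limits of graph cuts through a straight valley\\ on refining triangular grids}
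\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed discretization, the limit laws of graph cuts are built from finitely many Gaussians. We show that random matrix laws appear when the discretization is refined with the sample size. We bin $n$ observations from the unit square into the $m$ cells of the standard triangular grid. We assume that the population cut is identifiable and follows a horizontal valley, near which the density is a smooth, strictly log-convex function of the height alone. For $n^{2/5}(\log n)^{12}\le m\le n^{1/2}$, the Cheeger Cut with unequal volumes and the Minimum Cut between the bottom and the top of the square converge, after centering and scaling, to the GUE Tracy--Widom law. Their relative fluctuations are of order $m^{1/9}n^{-4/9}$ and their relative bias is of order $(m/n)^{2/3}$, both with explicit constants. Ratio Cut and Normalized Cut are tight on the same scale, and all their limit points have the Tracy--Widom upper tail exponent. For all four cuts the rescaled cluster boundary converges to the quantile function of a Student distribution. For Minimum Cut we also identify the transition from the Gaussian limit, which takes place at $m\asymp n^{2/5}$.
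\end{abstract}

\section{Introduction}

Balanced graph cuts such as Ratio Cut (RCut), Normalized Cut (NCut) and Cheeger Cut (CCut) are basic tools of cluster analysis and image segmentation. Their optimal value measures how clearly a data set splits into two groups, and inference about such a split requires its distribution.

Most of the statistical theory concerns consistency. For neighbourhood graphs on point clouds, consistency was proved by \citet{GT16} and \citet{MP20}, and rates were obtained by \citet{GMT22}. For dense graphs, see \citet{J26} on the convergence of Cheeger constants and \citet{BK26} on the optimal sampling error of the maximum cut. Distributional limits were derived by \citet{LMS24}. They bin the sample into a fixed number $m$ of cells and weight each pair of neighbouring cells by the product of its relative counts. The cut value is then a directionally differentiable function of a multinomial vector, and its limit is Gaussian if the optimal partition is unique and the balancing term is smooth. They close by asking whether there is still a limit law when $m$ grows with the sample size $n$.

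The difficulty is that more and more partitions become nearly optimal as $m$ grows. The optimal cut then behaves like a minimal curve in a random environment. In the plane such curves are predicted to belong to the Kardar--Parisi--Zhang class \citep{HH85}, whose characteristic limit is the law of \citet{TW94} for the largest eigenvalue of the Gaussian unitary ensemble (GUE). Rigorous work on minimal cuts and surfaces, such as \citet{DG23} and \citet{DEHP24}, bounds the fluctuations but does not identify their law.

In this paper we answer the question of \citet{LMS24} for triangular cells and straight valleys, in a polynomial range of resolutions. The density is fixed and the edge weights are theirs. We are not aware of an earlier Tracy--Widom limit for a graph partitioning statistic.

\subsection{Informal statement of the main theorem}

Write $\G_n$ for the graph built from the bin counts, $\G$ for the graph built from the bin probabilities, and $\XC$ for the optimal cut value. Minimum Cut (MCut) always means the cheapest cut that separates the bottom of the square from its top.

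\begin{informal}
Use the triangular grid with $n^{2/5}(\log n)^{12}\le m\le n^{1/2}$ cells. Suppose that the population cut is identifiable and follows a horizontal line, near which the density is a smooth, strictly log-convex function of the height alone. For CCut suppose also that the two sides have unequal volumes. Then there are $b_n\asymp(m/n)^{2/3}$ and $\sigma_n\asymp m^{1/9}n^{-4/9}$ such that
\[
\XC(\G_n)=\XC(\G)\,(1-b_n-\sigma_nT_n),
\]
where
\begin{enumerate}[label=(\roman*)]
\item for MCut and CCut, $T_n$ converges to the GUE Tracy--Widom law;
\item for RCut and NCut, $T_n$ is tight, and every limit point $T$ satisfies $\log\P(T>x)\sim-\frac43x^{3/2}$.
\end{enumerate}
\end{informal}

The mechanism is as follows. A cut that crosses a column of the triangular grid along a diagonal severs one edge, just as a horizontal cut does. It can therefore climb from one grid line to the next and collect favourable noise on the way, restrained only by the walls of the valley. Each triangle has exactly one horizontal side, so different grid lines carry asymptotically independent noise. The cut thus solves a last passage problem for independent Brownian motions with drifts $-\beta k^2$,\ $k\in\Z$, whose value is distributed as the largest eigenvalue of a deformed GUE matrix.

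Three ingredients come from earlier work. The Brownian approximation of directed percolation in thin rectangles is due to \citet{GW91}, and was used to obtain Tracy--Widom limits by \citet{BM05} and \citet{BS05}. The link with the GUE goes back to \citet{Ba01} and \citet{GTW01}. Edge asymptotics for deformed GUE matrices were developed by \citet{Jo07} and \citet{Sh11}, among others. A graph cut raises further problems. It optimizes a ratio over all subsets, with no prescribed direction or thin rectangle. The Brownian approximation breaks down near the sides of the square, where the cut becomes steep. Finally, RCut and NCut contain a nonlocal penalty.

\subsection{Outline}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the limit theorems for the cut value and for the cluster boundary. Section~\ref{sec:ext} describes the transition from the Gaussian regime and the consequences for testing. Section~\ref{sec:disc} lists what remains open. All proofs are in the Appendix.

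\section{Modelling and assumptions}\label{sec:model}

Divide $[0,1]^2$ into $\ell\times\ell$ squares, and split each square along its diagonal of slope one. The resulting $m=2\ell^2$ triangles are the nodes $V$ of our graphs. Two nodes are adjacent, written $u\sim u'$, if they share a side. This is the $t$-neighbourhood graph of the centroids for $t=0.8/\ell$.

\begin{definition}
Let $p_u$ be the probability of cell $u$, and let $Y_u$ be the number of observations in it. The \emph{population graph} $\G$ and the \emph{empirical graph} $\G_n$ have the edge weights
\[
w_{uu'}=p_up_{u'}\qquad\text{and}\qquad \widehat w_{uu'}=Y_uY_{u'}/n^2,\qquad u\sim u'.
\]
Let $\Cut(S)$ be the total weight of the edges between $S\subset V$ and $S^{\mathsf c}$, and let $\vol(S)=\sum_{u\in S}\sum_{u'\sim u}w_{uu'}$. With the balancing terms of Table~\ref{tbl}, put
\[
\XC_S(\G)=\frac{\Cut(S)}{\Bal(S)},\qquad \XC(\G)=\min_{\emptyset\ne S\subsetneq V}\XC_S(\G),
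\]
and likewise for $\G_n$. For MCut, denoted by $\MC$, the set $S$ must contain the lowest cell of every column and must not contain the highest cell of any column.
\end{definition}

\begin{table}[ht]
\centering
\caption{The four graph cuts.}\label{tbl}
\begin{tabular}{lcc}
\toprule
Cut & $\Bal(S)$ & $\Psi(v)$\\
\midrule
MCut & $1$ & $1$\\
RCut & $|S|\,|S^{\mathsf c}|$ & $v(1-v)$\\
NCut & $\vol(S)\vol(S^{\mathsf c})$ & $v(1-v)$\\
CCut & $\min\{\vol(S),\vol(S^{\mathsf c})\}$ & $\min\{v,1-v\}$\\
\bottomrule
\end{tabular}
\end{table}

In each case $\Bal(S)$ is proportional to $\Psi(v(S))$, where $v(S)=|S|/m$ for RCut and $v(S)=\vol(S)/\vol(V)$ otherwise. For a density $\rho$, the corresponding share of the region below height $y$ is $v(y)=y$ for RCut, and otherwise
\[
v(y)=\int_{[0,1]\times[0,y]}\rho^2\Big/\int_{[0,1]^2}\rho^2 .
\]
We fix one of the four cuts and make the following assumptions.

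\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} The observations $X_1,\dots,X_n$ are i.i.d.\ with a strictly positive Lipschitz density $\rho$ on $[0,1]^2$.
\item\label{M2} For $y$ near some $y_0\in(0,1)$ we have $\rho(x,y)=g(y)$, where $g$ is of class $C^3$ and $(\log g)''(y_0)>0$. The point $y_0$ is critical for $g(y)^2/\Psi(v(y))$. For CCut, $v(y_0)\ne1/2$.
\item\label{M3} If $\ell\to\infty$ and admissible sets $S=S_\ell$ satisfy $\XC_S(\G)/\XC(\G)\to1$, then, up to taking complements, the area of the symmetric difference of $S$ and $[0,1]\times[0,y_0]$ tends to zero.
\end{enumerate}

Assumption \ref{M2} says that the valley is straight, uniform and nondegenerate. It does not restrict the shape of the two clusters. Assumption \ref{M3} is the usual identifiability condition of M-estimation. Both hold for deep valleys.

\begin{proposition}\label{prop:example}
Let $f\in C^3[0,1]$ be nonnegative, with a single zero $y_*\in(0,1)$ and $f''(y_*)>0$. For CCut suppose that $\int_0^{y_*}f^2\ne\int_{y_*}^1f^2$. For every sufficiently small $\varepsilon>0$, the density $\rho(x,y)\propto f(y)+\varepsilon$ satisfies \ref{M1}--\ref{M3}.
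\end{proposition}

The constants in our results involve only $g_0=g(y_0)$ and the curvature
\[
q=(\log g)''(y_0)\ \text{ for MCut, NCut and CCut},\qquad q=\frac{(g^2)''(y_0)}{2g_0^2}\ \text{ for RCut}.
\]
In both cases $q>0$.

\section{Main results}\label{sec:main}

\subsection{Limiting distributions for graph cuts}

Let $F_2$ be the GUE Tracy--Widom distribution function and $\bar F_2=1-F_2$. Recall that $F_2(x)$ is the Fredholm determinant of the Airy kernel on $(x,\infty)$, and that
\begin{equation}\label{eq:tail}
\bar F_2(x)\sim\frac{e^{-4x^{3/2}/3}}{16\pi x^{3/2}}\qquad\text{as }x\to\infty.
\end{equation}
Define
\[
r_n=\Bigl(\frac{\pi m}{q^2g_0n}\Bigr)^{1/3},\qquad \sigma_n=\frac{3^{1/3}q\,r_n^2}{(\pi\ell r_n)^{2/3}}\asymp m^{1/9}n^{-4/9}.
\]

\begin{theorem}\label{thm:main}
Assume \ref{M1}--\ref{M3}, and let $n\to\infty$ with $n^{2/5}(\log n)^{12}\le m\le n^{1/2}$. There is a deterministic sequence $b_n=(3+o(1))\,q\,r_n^2$ such that
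\[
T_n=\frac1{\sigma_n}\Bigl(1-b_n-\frac{\XC(\G_n)}{\XC(\G)}\Bigr)
\]
has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For MCut and CCut, $\P(T_n\le x)\to F_2(x)$ for every $x\in\mathbb R$.
\item For RCut and NCut, $(T_n)$ is tight. There is a constant $C$ such that every subsequential limit $T$ satisfies
\[
\tfrac12\bar F_2(x+C)\le\P(T>x)\le\bar F_2(x)\qquad\text{for all large }x.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:tail}, no limit point in (ii) is Gaussian or degenerate. For comparison, the value of a single horizontal cut through the valley has Gaussian fluctuations of relative size
\[
s_n=2\sqrt{\ell/(g_0n)} .
\]
In the range of the theorem, $\sigma_n\ll s_n\ll b_n$. Optimizing over partitions thus reduces the fluctuations by an unbounded factor, and creates a bias that dominates them.

\subsection{The cluster boundary}

The bias is visible in the optimal partition, which crosses the valley along a universal curve.

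\begin{theorem}\label{thm:shape}
Assume the setting of Theorem~\ref{thm:main}. With probability tending to one, every optimal partition of $\G_n$ is bounded by the graph of a continuous nondecreasing function $\widehat y_n$ on $[0,1]$. For each $x\in(0,1)$,
\[
\frac{\widehat y_n(x)-y_0}{r_n}\longrightarrow F^{-1}(x)\quad\text{in probability},\qquad\text{where}\quad F(u)=\frac2\pi\int_{-\infty}^u\frac{dt}{(1+t^2)^2}.
\]
\end{theorem}

Here $F$ is the law of a Student variable with three degrees of freedom, divided by $\sqrt3$.

\section{Extensions and applications}\label{sec:ext}

\subsection{The transition from the Gaussian limit}

The competition between the valley and the noise is measured by
\[
\beta_n=\frac{q}{\ell^2s_n}\asymp\Bigl(\frac{n^{2/5}}m\Bigr)^{5/4}.
\]
Let $\xi_n\in[-\frac12,\frac12)$ be the offset of the valley from the grid, that is, $\ell y_0-\xi_n\in\Z$. Let $(\mathsf H_{jk})_{j,k\in\Z}$ be an infinite GUE matrix with $\E|\mathsf H_{jk}|^2=1$. Define
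\[
\Lambda_{\beta,\xi}=\lim_{J\to\infty}\lambda_{\max}\Bigl(\bigl(\mathsf H_{jk}-\beta(k^2-2k\xi)\delta_{jk}\bigr)_{|j|,|k|\le J}\Bigr).
\]
This is an increasing limit, and it is almost surely finite for $\beta>0$ by Lemma~\ref{lem:TW} below.

\begin{theorem}\label{thm:transition}
Assume \ref{M1}--\ref{M3} for MCut. Let $n\to\infty$ with $m\ge n^{1/3}$ and $\xi_n\to\xi$. Then
\[
\frac1{s_n}\Bigl(1-\frac{\MC(\G_n)}{\MC(\G)}\Bigr)\dto
\begin{cases}
\mathcal N(0,1)&\text{if }\beta_n\to\infty\text{ and }|\xi|<\frac12,\\
\Lambda_{\beta,\xi}&\text{if }\beta_n\to\beta\in(0,\infty).
\end{cases}
\]
\end{theorem}

For MCut, the lower end of the range in Theorem~\ref{thm:main} is therefore sharp up to the logarithmic factor.

\subsection{Consequences for testing}

In the setting of Theorem~\ref{thm:main}, any interval centered at $\XC(\G_n)$ with relative length $O(s_n)$ covers $\XC(\G)$ with probability tending to zero. Gaussian intervals calibrated on a single cut are thus invalid. In a two-sample comparison, by contrast, the unknown $b_n$ cancels. Let $\G_n'$ be built from a second, independent sample of size $n$ from the same density. For MCut and CCut, Theorem~\ref{thm:main} gives
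\[
\frac1{\sigma_n}\Bigl(\frac{\XC(\G_n')}{\XC(\G_n)}-1\Bigr)\dto T-T',
\]
with independent $T,T'\sim F_2$. Calibrating this test only requires consistent estimates of $g_0$ and $q$.

\section{Conclusion and discussion}\label{sec:disc}

On triangular grids, a cut through a straight valley still has a limit law well beyond the reach of the delta method, and this law comes from random matrix theory. Several cases are not covered.

First, we have not proved convergence for RCut and NCut, only tightness and the tail of the limit points. We expect a limit given by the directed landscape of \citet{DOV22} with a penalty on the enclosed area. For CCut with equal volumes, which we exclude, the penalty should become a constraint.

Second, we do not treat $m>n^{1/2}$. This bound comes from the Brownian approximation, and we do not expect it to mark a second transition.

Third, the exact solution depends on the geometry. For curved or nonuniform valleys the drifts are no longer constant in time. For square cells every change of level severs an extra edge, and adjacent grid lines share cells. Our theorems make no claim about these situations.

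\appendix
\section{Appendix}

Section~\ref{A1} treats the Brownian model, and Section~\ref{A2} reduces the graph cut to a last passage problem. The results above are proved in Sections~\ref{A3}--\ref{A5}. The letters $c,C$ denote positive constants that do not depend on $n$.

\subsection{Brownian last passage percolation with drifts}\label{A1}

Let $I$ be a finite interval of integers, whose elements we call \emph{lines}. Let $(B_k)_{k\in I}$ be independent standard Brownian motions and let $(\Phi_k)_{k\in I}$ be real \emph{potentials}. A \emph{path} on $[a,b]$ is a nondecreasing right-continuous map $\gamma:[a,b]\to I$. Its weight is
\[
H_B(\gamma)=\int_a^b dB_{\gamma(t)}(t)-\int_a^b\Phi_{\gamma(t)}\,dt,
\]
where the first integral is a finite sum of increments. Let $M(\theta)$ be the largest weight of a path on $[0,\theta]$.

\begin{theorem}\label{thm:cited}
Let $\mathsf H$ be a GUE matrix indexed by $I$ with $\E|\mathsf H_{jk}|^2=1$. Then $M(\theta)$ is distributed as the largest eigenvalue of $\sqrt\theta\,\mathsf H-\theta\diag(\Phi_k)$. The eigenvalues form a determinantal point process with kernel
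\[
\mathsf K(x,y)=\frac1{(2\pi i)^2}\oint d\omega\int d\zeta\;\frac{e^{\theta\zeta^2/2-x\zeta}}{e^{\theta\omega^2/2-y\omega}}\,\frac1{\zeta-\omega}\prod_{k\in I}\frac{\zeta+\Phi_k}{\omega+\Phi_k}.
\]
The $\omega$-contour encircles all $-\Phi_k$ counterclockwise, and the $\zeta$-contour is an upward vertical line to its right.
\end{theorem}

\begin{proof}
For the identity with drifts see \citet{AMW13} or \citet{FF14}. The kernel is due to \citet{BH96} and \citet{Jo01}.
\end{proof}

Our potentials are unbounded and will include outliers, so we need the edge asymptotics under a Lindeberg-type condition. The proof is a steepest descent analysis of the usual kind. For $\lambda>-\min_k\Phi_k$ put $\Sigma_j(\lambda)=\sum_k(\lambda+\Phi_k)^{-j}$.

\begin{lemma}\label{lem:TW}
\begin{enumerate}[label=(\roman*)]
\item For all such $\lambda$ and all $x\ge0$, $\P(M(1)>\lambda+\Sigma_1(\lambda)+x)\le Ce^{-x/2}$, with an absolute constant $C$.
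\item Let $I,\Phi,\theta,\lambda$ depend on $n$, and put $\tau=\Sigma_3(\lambda)^{1/3}$. If $\theta-\Sigma_2(\lambda)=o(\tau^2)$ and $\tau\min_k(\lambda+\Phi_k)\to\infty$, then $(M(\theta)-\theta\lambda-\Sigma_1(\lambda))/\tau\dto F_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\lambda$ minimizes $\lambda'\mapsto\theta\lambda'+\Sigma_1(\lambda')$, which means that $\Sigma_2(\lambda)=\theta$. In (i) this only strengthens the claim. In (ii) this function has derivative $o(\tau^2)$ at $\lambda$, and second derivative $(2+o(1))\tau^3$ within distance $1/\tau$ of $\lambda$. Passing to its minimizer therefore changes $\lambda$ by $o(1/\tau)$, the centering by $o(\tau)$, and $\tau$ by a factor $1+o(1)$.

Put $\mu=\theta\lambda+\Sigma_1(\lambda)$ and $a_k=\tau(\lambda+\Phi_k)$. Then $\sum_ka_k^{-3}=1$, so $a_k\ge1$. Substitute $\lambda+\zeta/\tau$ for $\zeta$ and $\lambda+\omega/\tau$ for $\omega$. Up to conjugation, $\tau\mathsf K(\mu+\tau x,\mu+\tau y)$ equals
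\[
\widetilde{\mathsf K}(x,y)=\frac1{(2\pi i)^2}\iint e^{f(\zeta)-f(\omega)-x\zeta+y\omega}\frac{d\zeta\,d\omega}{\zeta-\omega},\qquad f(\zeta)=\sum_k\phi(\zeta/a_k),
\]
where $\phi(u)=\log(1+u)-u+u^2/2$. Since $\phi'(u)=u^2/(1+u)$,
\[
\frac d{dr}\re\phi(re^{i\vartheta})=\frac{r^2(\cos3\vartheta+r\cos2\vartheta)}{|1+re^{i\vartheta}|^2}.
\]
This is at most $-0.8\,r^2/(1+r)$ for $\vartheta=\pm2\pi/5$, and at least $0.3\,r^2/(1+r)$ for $\vartheta=\pm4\pi/5$. Summing over $k$ gives $\re f\le C-cr^2$ on the first pair of rays and $\re f\ge cr^2-C$ on the second, with absolute constants.

Deform the $\zeta$-contour to the first pair of rays and the $\omega$-contour to the second. The Gaussian factors in $\mathsf K$ justify this. In each contour, replace the part inside the unit disc by the vertical chord. The poles $-a_k\le-1$ remain to the left of the $\omega$-contour. On the chords $|f|\le C$, and on the contours $\re\zeta\ge0.3$ and $\re\omega\le-0.8$. Hence, for each $x_1\in\mathbb R$,
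\begin{equation}\label{eq:kernelbound}
|\widetilde{\mathsf K}(x,y)|\le C(x_1)e^{-0.3(x+y)}\qquad\text{for }x,y\ge x_1.
\end{equation}
Now (i) follows from $\P(M(1)>\mu+\tau x)\le\int_x^\infty\widetilde{\mathsf K}(y,y)\,dy$ and $\tau\le\Sigma_2(\lambda)^{1/2}=1$.

In (ii) we have $\sum_ka_k^{-4}\le1/\min_ka_k\to0$. Thus $f(\zeta)\to\zeta^3/3$ locally uniformly, and $\widetilde{\mathsf K}$ converges pointwise to the Airy kernel. By \eqref{eq:kernelbound} and Hadamard's inequality, the Fredholm determinants converge as well.
\end{proof}

\subsection{Reduction to staircases}\label{A2}

In this section $n^{1/3}\le m\le n^{1/2}$, and $m\ge n^{2/5}$ unless the cut is MCut. Write $h=1/\ell$, $L=\log n$, $s=s_n$ and $\beta=\beta_n$. Then
\[
s\beta=qh^2,\qquad c\ell^{-1/2}\le\beta\le C\ell^{1/2},
\]
and $\beta\le C$ for the three balanced cuts. Let $y_1=y_0-\xi_nh$, let $S_0$ be the set of cells below height $y_1$, and put $x_0=\XC_{S_0}(\G)$.

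We identify edges with the sides shared by two triangles. The cells of a row form a chain, and so do the cells of a column. The edges within a column are horizontal or diagonal sides. Such a side has \emph{level} $z\in\frac12\Z$ if its midpoint has height $y_1+zh$, so horizontal sides have integer levels. We fix a small $\delta\in(0,\frac1{100})$ and consider vectors $\z=(z_1,\dots,z_\ell)$ of levels with $|z_i|\le\delta\ell$. Let $S_{\z}$ consist of the cells of column $i$ below level $z_i$, for $i=1,\dots,\ell$. Put
\[
\bar z=h\sum_iz_i,\qquad\|\z\|^2=h\sum_iz_i^2 .
\]
We call $\z$ a \emph{staircase} if $\lceil z_i\rceil=\lfloor z_{i+1}\rfloor$ for all $i$. This means that the $\ell$ sides join up to a continuous curve, and in that case they are the only edges cut by $S_{\z}$. A \emph{stretch} is a staircase over an interval of columns.

\paragraph{Population quantities.}
A side of level $z$ has weight $w(z)=\frac14h^4(g(y_1+zh)^2+O(h^2))$, because its two triangles are symmetric about its midpoint. Put $\psi=(\Psi'/\Psi)(v(S_0))$. For small $\delta$,
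\[
\frac{\Bal(S_{\z})}{\Bal(S_0)}=1+\psi\bigl(v(S_{\z})-v(S_0)\bigr)-s\Pi(\z).
\]
Here $\Pi=0$ for MCut and CCut, and $s\Pi(\z)=(v(S_{\z})-v(S_0))^2/\Psi(v(S_0))$ for RCut and NCut.

Let $\Delta(z)$ be the change in $v$ when the cut in one interior column moves from level $0$ to level $z$. Then $\ell\Delta(z)=v(y_1+zh)-v(y_1)+O(h^2|z|)$. In the first and last column some cells have only two neighbours. Therefore
\[
\psi\bigl(v(S_{\z})-v(S_0)\bigr)=\psi\sum_i\Delta(z_i)+s\,e_-(z_1)+s\,e_+(z_\ell),
\]
where the functions $e_\pm$ vanish at zero and are $C\beta$-Lipschitz. The expansion of $\Delta$ also gives
\begin{equation}\label{eq:Pi}
\Pi(\z)\le C\beta(1+\bar z^2)\qquad\text{if }\|\z\|^2\le\ell .
\end{equation}

Define the potential $\Phi(z)=s^{-1}\bigl(w(z)/w(0)-1-\ell\psi\Delta(z)\bigr)$ and its continuum version
\[
U(y)=g(y)^2/g_0^2-1-\psi_0\bigl(v(y)-v(y_0)\bigr),\qquad\psi_0=(\Psi'/\Psi)(v(y_0)).
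\]
By \ref{M2}, $U'(y_0)=0$, and inserting this into the second derivative gives $U''(y_0)=2q$. As $\psi=\psi_0+O(h)$, we have $s\Phi(z)=U(y_1+zh)-U(y_1)+O(h^2(1+|z|))$. For small $\delta$ it follows that
\begin{equation}\label{eq:Phi}
\Phi(z)=\beta\bigl(z^2+O(1+|z|+h|z|^3)\bigr),\qquad\beta(z^2/2-C)\le\Phi(z)\le\beta(2z^2+C).
\end{equation}

\paragraph{Gaussian coupling.}
Replace $n$ by an independent Poisson variable $n'$ of mean $n$. The resulting counts $Y_u'$ are independent and Poisson. We use the quantile coupling inequality \citep{KMT75}: a Poisson variable $Y$ of large mean $a$ can be coupled with a standard normal $Z$ so that $|Y-a-\sqrt aZ|\le C(1+Z^2)$ whenever $|Z|\le c\sqrt a$. Given $n'$, the difference $|Y_u-Y_u'|$ is binomial with parameters $|n-n'|$ and $p_u\asymp1/m$. With probability tending to one it is at most $C(p_u\sqrt{nL}+L)$ for all $u$. Since $m\le\sqrt n$, we obtain i.i.d.\ standard normals $Z_u$ such that, with probability tending to one,
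\begin{equation}\label{eq:coupling}
|Z_u|\le C\sqrt L,\qquad\frac{\widehat w_{uu'}}{w_{uu'}}=1+\frac{Z_u}{\sqrt{np_u}}+\frac{Z_{u'}}{\sqrt{np_{u'}}}+O\Bigl(\frac L{\sqrt n}\Bigr)\qquad\text{for all }u\sim u'.
\end{equation}

If $u,u'$ share the side of level $z$ in column $i$, write $\widehat w_i(z)=\widehat w_{uu'}$ and
\[
\eta_i(z)=-(Z_u+Z_{u'})\sqrt{h/2}.
\]
Each triangle has only one horizontal side. Hence the variables $\eta_i(k)$ with integer $k$ are i.i.d.\ $\mathcal N(0,h)$. Adding independent Brownian bridges, we write $\eta_i(k)=B_k(ih)-B_k((i-1)h)$ with independent Brownian motions $B_k$.

Let $\Omega_n$ be the event that \eqref{eq:coupling} holds, that the empirical volumes of $S_0$ and $S_0^{\mathsf c}$ have relative errors at most $CL/\sqrt n$, and that
\begin{equation}\label{eq:modulus}
|B_k(t)-B_k(t')|\le C\sqrt{L\max\{|t-t'|,h\}}\qquad\text{for all }|k|\le\delta\ell\text{ and }t,t'\in[0,1].
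\end{equation}
Gaussian tail bounds give $\P(\Omega_n)\to1$. Define
\begin{align*}
H(\z)&=\sum_i\bigl(\eta_i(z_i)-h\Phi(z_i)\bigr)+e_-(z_1)+e_+(z_\ell),\\
D(\z)&=\frac1s\Bigl(\frac{\widehat{\Bal}(S_{\z})}{\Bal(S_0)}-\frac{\sum_i\widehat w_i(z_i)}{\ell w(0)}\Bigr),
\end{align*}
where hats indicate empirical quantities. For a cell at level $z$ we have $(np_u)^{-1/2}=s\sqrt{\ell/2}\,(1+O(h+h|z|))$. Moreover, $S_{\z}\triangle S_0$ has area $O(h\|\z\|)$. On $\Omega_n$ the relative error of $\widehat{\Bal}(S_{\z})$ is therefore $O(L/\sqrt n+s\sqrt{Lh}\,\|\z\|)$. Since $n^{-1/2}\asymp s\sqrt h$, we conclude that on $\Omega_n$
\begin{equation}\label{eq:DH}
D(\z)=H(\z)-\Pi(\z)+O\bigl(L\sqrt h\,(1+\|\z\|)\bigr).
\end{equation}
From now on, maxima of $H$ and $H-\Pi$ are taken over staircases.

\begin{proposition}\label{prop:reduction}
On $\Omega_n$, for large $n$, every optimal partition of $\G_n$ is given by a staircase. This staircase maximizes $H-\Pi$ up to an error $O(L^2\ell^{-1/10})$, and
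\begin{equation}\label{eq:reduction}
\frac1s\Bigl(1-\frac{\XC(\G_n)}{x_0}\Bigr)=\max(H-\Pi)+O(L^2\ell^{-1/10}).
\end{equation}
Every maximizer of $H$ satisfies $\|\z\|^2\le CL\ell^{4/5}$. For MCut with $\beta\ge c$ it satisfies $\max_i|z_i|\le CL\ell^{2/5}$. The same statements hold for $\G$, with $\eta$ replaced by zero.
\end{proposition}

\begin{proof}
\emph{Step 1: localization.} Let $S$ be optimal. On $\Omega_n$ all empirical weights are within a factor $1+o(1)$ of the population weights. By \ref{M3} we may thus assume that $S\triangle S_0$ has area $o(1)$. Comparing with $S_0$ gives $\Cut(S)\le(1+o(1))\ell w(0)$.

Let $a_i$ be the number of cells of column $i$ in $S\triangle S_0$. In each column that contains a cut side, select one whose level $z_i$ is closest to zero. If $a_i<\delta\ell$, such a side exists and $|z_i|\le a_i$. Since $\sum_ia_i=o(\ell^2)$, the selected sides already have weight at least $(1-o(1))\ell w(0)$. All edges have weight at least $cw(0)$. The number $N$ of cut edges that are not selected is therefore $o(\ell)$.

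Suppose that $a_i\ge\varepsilon\ell$ for some $i$ and some fixed $\varepsilon>0$. Choose a column $i'$ with $|i-i'|\le\varepsilon\ell/10$ and $a_{i'}=o(\ell)$. Then at least $\varepsilon\ell/2-o(\ell)$ rows contain a cut edge in the range from column $i$ to column $i'$. This range contains at most $\varepsilon\ell/10+1+N$ cut edges, a contradiction. Hence $\max_ia_i=o(\ell)$. In particular $z_i$ is defined for every $i$, and $\max_i|z_i|=o(\ell)$.

The sets $S$ and $S_{\z}$ differ in at most $N$ columns, by $o(\ell)$ cells in each. Their balancing terms thus differ by a factor $1+o(Nh)$, so that
\begin{equation}\label{eq:extra}
\frac1s\Bigl(\frac{\widehat{\Bal}(S)}{\Bal(S_0)}-\frac{\widehat{\Cut}(S)}{\ell w(0)}\Bigr)\le D(\z)-c\beta\ell N.
\end{equation}
Two consecutive selected sides join up unless a cut edge that is not selected lies in or between their columns. So $\z$ consists of at most $2N+1$ stretches.

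\emph{Step 2: there are no other cut edges.} Consider a stretch with $Q$ diagonal sides, and let $P$ be its contribution to $\|\z\|^2$. These sides have distinct levels, so $Q^3\le C\ell P$. The stretch has at most $Q+1$ horizontal runs. By \eqref{eq:coupling}, \eqref{eq:modulus} and the inequalities of Cauchy--Schwarz and Young, its noise $\sum\eta_i(z_i)$ is at most
\[
C\sqrt{L(2Q+1)}\le\beta P/8+R,\qquad R:=CL(\ell/\beta)^{1/5}.
\]
The error term in \eqref{eq:DH} is at most $\beta\|\z\|^2/8+R$. With \eqref{eq:Phi} we obtain
\begin{equation}\label{eq:apriori}
\max\{H(\z),D(\z)\}\le-\beta\|\z\|^2/4+(2N+2)R+C\beta+|e_-(z_1)|+|e_+(z_\ell)|.
\end{equation}
Both $R$ and the last three terms are $o(\beta\ell)$. If $N\ge1$, then \eqref{eq:extra} gives $\XC_S(\G_n)\ge(1+ch)x_0$. On the other hand $|D(\boldsymbol 0)|\le CL$, so $\XC_{S_0}(\G_n)=(1+o(h))x_0$. Hence $N=0$, and $S$ is given by a staircase.

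\emph{Step 3: the value.} The bound \eqref{eq:apriori} holds with $N=0$ for every staircase. As $|z_{i+1}-z_i|\le1$, a staircase also satisfies $\max_i|z_i|^3\le C\ell\|\z\|^2$. The terms $e_\pm$ are therefore at most $\beta\|\z\|^2/8+C\beta\sqrt\ell$ in total. If $\max\{H(\z),D(\z)\}\ge-CL$, it follows that
\[
\|\z\|^2\le C(R/\beta+\sqrt\ell)\le CL\ell^{4/5}.
\]
By comparison with $\z=\boldsymbol 0$, this applies to the optimal partition and to the maximizers of $H$ and of $H-\Pi$. For MCut we have $e_\pm=0$. If also $\beta\ge c$, the bound improves to $CL\ell^{1/5}$, which gives the claim on $\max_i|z_i|$.

For any staircase,
\[
\frac1s\Bigl(1-\frac{\XC_{S_{\z}}(\G_n)}{x_0}\Bigr)=D(\z)\,\frac{\Bal(S_0)}{\widehat{\Bal}(S_{\z})}.
\]
Evaluate this at the optimal partition and at a maximizer of $H-\Pi$. For MCut the last factor is one. Otherwise it is $1+O(L\ell^{-3/5})$, and $|D(\z)|\le C(R+\beta\sqrt\ell)\le C\sqrt\ell$. Together with \eqref{eq:DH} this proves the remaining claims. The argument applies verbatim without noise.
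\end{proof}

The \emph{weight} of a stretch is its contribution to $\sum_i(\eta_i(z_i)-h\Phi(z_i))$. We compare stretches with paths for the potentials $\Phi_k=\Phi(k)$.

\begin{lemma}\label{lem:compare}
Let $1\le J\le\delta\ell$ be an integer, let $a<b$ be multiples of $h$ in $[0,1]$, and put $\epsilon_J=C(J\sqrt{Lh}+\beta hJ^3)$. On $\Omega_n$ the following hold for stretches and paths over $[a,b]$ with levels in $[-J,J]$.
\begin{enumerate}[label=(\roman*)]
\item The weight of a stretch is within $\epsilon_J$ of that of the path which equals $\lfloor z_i\rfloor$ on column $i$.
\item For every path $\gamma$ there is a stretch that starts on line $-J$ and has weight within $\epsilon_J$ of $H_B(\gamma)$. It ends on line $J$ if $\gamma=J$ on $[b-2Jh,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (ii), let the stretch pass at time $ih$ through the line $\kappa_i$, where $\kappa_{a\ell}=-J$ and $\kappa_i=\min\{\kappa_{i-1}+1,\gamma(ih)\}$. If $\kappa_i=\kappa_{i-1}$, then $\gamma$ equals $\kappa_i$ on all of column $i$. In both parts, the path and the stretch thus differ only on the at most $2J$ columns where the stretch is diagonal. There the path has at most $4J$ constant pieces, each of length at most $h$. Now use \eqref{eq:Phi}, \eqref{eq:coupling} and \eqref{eq:modulus}.
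\end{proof}

\subsection{Proof of the main results}\label{A3}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $K=\ell r_n$ and $J=\lfloor K^{5/4}\rfloor$. Then
\[
\beta^2K^3=\pi/2,\qquad cL^{10}\le K\le C\ell^{1/3}.
\]
We use the Brownian model only on the \emph{central} lines $|k|\le J$. We will show that the other levels contribute an essentially deterministic amount. All pathwise inequalities below are meant on $\Omega_n$.

\emph{Step 1: the central lines.} Form the sums $\Sigma_j$ over the central lines. Choose $\lambda$ with $\Sigma_2(\lambda)=1$, and put $\mu=\lambda+\Sigma_1(\lambda)$ and $\tau=\Sigma_3(\lambda)^{1/3}$. The integrals of $(1+u^2)^{-j}$ over $\mathbb R$ equal $\pi$, $\pi/2$ and $3\pi/8$ for $j=1,2,3$. By \eqref{eq:Phi} and Riemann approximation,
\begin{equation}\label{eq:constants}
\lambda\sim\beta K^2=\sqrt{\pi K/2},\qquad\mu\sim3\lambda,\qquad\tau^3\sim\frac3{4\lambda}.
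\end{equation}
Hence $s\lambda\sim qr_n^2$, $s\tau\sim\sigma_n$ and $\tau\asymp K^{-1/6}\ge c\ell^{-1/18}$. Each of $\epsilon_J$, $\beta J$, $\lambda Jh$ and $L^2\ell^{-1/10}$ is $o(\tau)$. Moreover $\tau\min_k(\lambda+\Phi_k)\asymp K^{1/3}\to\infty$.

We set $\eta_i(\pm(J+\frac12))=0$ for all $i$. This changes $H$ by $o(\tau)$, uniformly over staircases. The variables $\eta_i(z)$ with $|z|>J$ are now independent of the central Brownian motions.

\emph{Step 2: end pieces.} A \emph{left end piece} is a stretch that begins in the first column, has all levels below $-J$, and ends on line $-J$. Let $H_-$ be its weight plus $e_-(z_1)$. We also allow the empty piece, with $H_-=0$. Right end pieces and $H_+$ are defined symmetrically, and the estimates below hold for both sides.

Let $d(Q)$ be the value of $H_-$, without noise, for the piece consisting of $Q$ diagonal sides only. Put $d_-=\max_Qd(Q)\ge0$, and define $d_+$ likewise. Since $J\le\sqrt\ell$, \eqref{eq:Phi} gives a $Q_0=C\sqrt\ell$ with
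\[
d(Q)\le-c\beta hQ^3\qquad\text{for }Q>Q_0.
\]
Now take any left end piece. Let it have $Q$ diagonal sides and a horizontal run of length $t_k\ge0$ on line $k$, and put $P=\sum_kk^2t_k$. Its noise is at most
\[
CQ\sqrt{Lh}+C\sum_{k<-J}\sqrt{Lt_k}\le CQ\sqrt{Lh}+C\sqrt{LP/J}.
\]
The second term is at most $\beta P/12+CL/(\beta J)$, and $1/(\beta J)\asymp K^{1/4}$. The first is at most $C\sqrt L$ if $Q\le Q_0$. In general it is at most $c'\beta hQ^3+C(c')L$ for any $c'>0$, because $\beta\ge c\sqrt h$. Since $\Phi_k\ge\beta k^2/3$ for $|k|>J$, we get
\begin{equation}\label{eq:end}
H_-\le d_-+CLK^{1/4}-\beta P/4-c\beta hQ^3\,\mathbf 1_{\{Q>Q_0\}}.
\end{equation}

Call an end piece \emph{small} if its area $h\sum|z_i|$ is at most $L^{3/2}K^{1/2}$. A small piece has length at most $\theta_0=L^{3/2}K^{1/2}/J$, and $L\theta_0=o(\tau^2)$. The area of any end piece is at most $P/J+hQ(J+Q)$. Using \eqref{eq:end} and $h\le CK^{-3}$, we find for every fixed $C'$ and large $n$ that
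\begin{equation}\label{eq:small}
H_\pm\ge d_\pm-C'LK^{1/4}\quad\Longrightarrow\quad\text{the area is }O(LK^{1/2}),\text{ so the piece is small.}
\end{equation}

Let $A_\pm$ be the maximum of $H_\pm-\lambda\cdot(\text{length})$ over small end pieces. It is a maximum of finitely many jointly Gaussian variables of variance at most $\theta_0$. By the Gaussian Poincar\'e inequality its variance is at most $\theta_0$ too. The piece that attains $d_\pm$ has $Q\le Q_0$ and is small, so $A_\pm\ge d_\pm-CL$. With \eqref{eq:end} this gives
\begin{equation}\label{eq:A}
A_\pm=\E A_\pm+o_P(\tau),\qquad\E A_\pm=d_\pm+O(LK^{1/4})=d_\pm+o(\lambda).
\end{equation}

Finally, consider a staircase with no central level, say one that ends on a line $-k\le-J$. At least half of its sides are horizontal, so $P\ge k^2/2$. It lacks $k-J$ diagonal sides of an end piece, whose total potential is at most $3\beta hk^3\le3\delta\beta k^2$. Also $|e_+(z_\ell)|\le C\beta k$. The derivation of \eqref{eq:end} therefore gives $H\le d_-+CLK^{1/4}-c\beta J^2$. Thus
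\begin{equation}\label{eq:miss}
H\le\max\{d_-,d_+\}\qquad\text{for staircases with no central level.}
\end{equation}

\emph{Step 3: lower bound.} Put
\[
\chi_n=(\max H-\mu-\E A_--\E A_+)/\tau .
\]
Take end pieces that attain $A_-$ and $A_+$, over $[0,a]$ and $[b,1]$ respectively. Follow the best central path on $[a,b-2Jh]$ and then stay on line $J$ until time $b$. The latter costs at most $\epsilon_J$. Lemma~\ref{lem:compare}(ii) turns this path into a stretch that joins the two end pieces. With $\theta=b-a-2Jh$ we obtain
\[
\max H\ge A_-+A_++\lambda(1-\theta)+M'-o(\tau),
\]
where, given the variables $\eta_i(z)$ with $|z|>J$, the weight $M'$ is distributed as $M(\theta)$. Since $0\le1-\theta\le2\theta_0+2Jh=o(\tau^2)$, Lemma~\ref{lem:TW}(ii) applies uniformly in $\theta$. By \eqref{eq:A}, $\chi_n$ is bounded below by a sequence that converges to $F_2$. In particular, with probability tending to one,
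\begin{equation}\label{eq:lower}
\max H\ge d_-+d_++\mu-CL.
\end{equation}

\emph{Step 4: upper bound.} Here the times $a$ and $b$ may depend on the central lines. To control all choices at once we use an auxiliary model, in the spirit of the comparison with stationary models in \citet{CP15}. It consists of the central lines and two new lines $\pm(J+1)$. These carry fresh Brownian motions and the negative potential $-\lambda+L/\tau$. Let $M^*$ be its largest path weight on $[0,1]$. The new lines add $2(\tau/L)^j$ to $\Sigma_j(\lambda)$. Lemma~\ref{lem:TW}(ii) therefore gives
\[
(M^*-\mu)/\tau\dto F_2 .
\]
Any central path $\gamma$ on $[a,b]$ extends to $[0,1]$ along the new lines. Hence $H_B(\gamma)\le M^*+O_P(1)$, uniformly in $\gamma$, $a$ and $b$. If $a\le\theta_0$ and $1-b\le\theta_0$, the extension gives the uniform bound
\begin{equation}\label{eq:spike}
\mathcal M(\gamma):=H_B(\gamma)+\lambda(a+1-b)\le M^*+2L\theta_0/\tau+O_P(\sqrt{\theta_0})=M^*+o_P(\tau).
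\end{equation}
The bound \eqref{eq:spike} remains valid if the central potentials are changed on both sides.

Let $\z$ be any staircase with $H(\z)\ge\max H-1$. The following holds with probability tending to one. By \eqref{eq:miss} and \eqref{eq:lower}, $\z$ consists of a central stretch and two end pieces, which may be empty. Let $\gamma$ be the path from Lemma~\ref{lem:compare}(i). If an end piece is empty, the term $e_\pm$ is $O(\beta J)=o(\tau)$. So
\[
H(\z)\le H_-+H_++H_B(\gamma)+o(\tau).
\]
By \eqref{eq:lower}, $H_-+H_+\ge d_-+d_+-CL$. Then \eqref{eq:end} and \eqref{eq:small} show that both end pieces are small. Consequently
\begin{equation}\label{eq:upper}
H(\z)\le A_-+A_++\mathcal M(\gamma)+o(\tau).
\end{equation}
By \eqref{eq:A} and \eqref{eq:spike}, $\chi_n\le(M^*-\mu)/\tau+o_P(1)$. Together with Step~3 this proves
\begin{equation}\label{eq:chi}
\chi_n\dto F_2 .
\end{equation}

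\emph{Step 5: the centering.} Define $b_n$ by
\[
(1-b_n)\XC(\G)=x_0\bigl(1-s(\mu+\E A_-+\E A_+)\bigr).
\]
Without noise, $\max(H-\Pi)=d_-+d_++o(\lambda)$. The upper bound follows from \eqref{eq:Phi}, \eqref{eq:end} and \eqref{eq:miss}. For the lower bound, continue the pieces that attain $d_\pm$ diagonally to line $0$ and join them along this line. That staircase has $\bar z=O(1)$ and $\|\z\|^2=O(\sqrt\ell)$, so $\Pi=O(\beta)$ by \eqref{eq:Pi}.

Proposition~\ref{prop:reduction} and \eqref{eq:A} now give $\XC(\G)=x_0(1-s(\E A_-+\E A_+)+o(s\lambda))$, and $\XC(\G)\sim x_0$ because $d_\pm\le C\beta\sqrt\ell$. Hence $b_n\sim s\mu\sim3qr_n^2$. By \eqref{eq:reduction},
\[
T_n=(1+o(1))\Bigl(\chi_n-\frac{\max H-\max(H-\Pi)}\tau\Bigr)+o_P(1).
\]
For MCut and CCut we have $\Pi=0$, so \eqref{eq:chi} proves (i).

\emph{Step 6: RCut and NCut.} Let $\z$ maximize $H$, and let $\gamma$ be its central path. Then
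\[
0\le\max H-\max(H-\Pi)\le\Pi(\z)\le C\beta(1+\bar z^2)
\]
by \eqref{eq:Pi} and Proposition~\ref{prop:reduction}. The end pieces are small, so $\bar z=\int\gamma+o(K^{2/3})$. We bound $\int\gamma$ by tilting the central potentials to $\Phi_k^\pm=\Phi_k\mp\beta K^{2/3}k$.

The tilt changes each $\lambda+\Phi_k$ by a factor $1+O(K^{-1/3})$. By \eqref{eq:Phi}, $(\lambda+\Phi_{-k})/(\lambda+\Phi_k)=1+O(1/K)$. When we pair $k$ with $-k$, the first-order changes therefore cancel up to a relative error $O(K^{-4/3})$. So $\Sigma_1(\lambda)$, $\Sigma_2(\lambda)$ and $\Sigma_3(\lambda)$ change by factors $1+O(K^{-2/3})$. Note that $K^{-2/3}=o(\tau^2)$ and $\lambda K^{-2/3}\asymp\tau$. By Lemma~\ref{lem:TW}(ii), the tilted auxiliary models have values $\mu^\pm+\tau\chi_n^\pm$, with deterministic $\mu^\pm=\mu+O(\tau)$ and $\chi_n^\pm\dto F_2$.

By \eqref{eq:upper}, $\mathcal M(\gamma)\ge\mu+\tau\chi_n-o_P(\tau)$. Applying \eqref{eq:spike} to both tilts gives
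\[
\beta K^{2/3}\Bigl|\int\gamma\Bigr|\le\tau\bigl(\max\{\chi_n^+,\chi_n^-\}-\chi_n+C+o_P(1)\bigr).
\]
Since $\tau\asymp\beta K^{4/3}$, with probability tending to one
\[
\Pi(\z)/\tau\le C\bigl(1+(\max\{\chi_n^+,\chi_n^-\}-\chi_n)_+\bigr)^2 .
\]
This proves tightness, and $T_n\le\chi_n+o_P(1)$ gives the upper bound in (ii). The event $\{\chi_n>x,\ \max\{\chi_n^+,\chi_n^-\}\le x+1\}$ has probability at least $\bar F_2(x)-2\bar F_2(x+1)-o(1)$. On this event $T_n\ge x-C-o_P(1)$, with $C$ independent of $x$. By \eqref{eq:tail}, $\bar F_2(x+1)/\bar F_2(x)\to0$ as $x\to\infty$, and the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
The first claim is part of Proposition~\ref{prop:reduction}. By that proposition and Step~6, with probability tending to one an optimal staircase $\z$ satisfies $H(\z)\ge\max H-1$. Step~4 then shows that its end pieces have length $o(1)$ and that its central path satisfies $\mathcal M(\gamma)\ge\mu-O_P(1)$.

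Let $f$ be continuous with compact support and $|f|\le1$, and let $|u|\le\frac14$. Replace the central potentials by $\Phi_k-u\lambda f(k/K)$. By \eqref{eq:spike}, Lemma~\ref{lem:TW}(i) and a Taylor expansion of $\Sigma_1(\lambda)$,
\[
\mathcal M(\gamma)+u\lambda\int f(\gamma/K)\le\mu+u\lambda\sum_{|k|\le J}\frac{f(k/K)}{(\lambda+\Phi_k)^2}+Cu^2\lambda+O_P(1).
\]
By \eqref{eq:Phi} and \eqref{eq:constants}, the sum converges to $\int f\,dF$. Divide by $|u|\lambda$, let $n\to\infty$, and then let $u\to0$ from both sides. This gives $\int f(\gamma/K)\to\int f\,dF$ in probability. Hence the empirical distribution of the numbers $z_i/K$ converges weakly to $F$, in probability. Since $z_i$ is nondecreasing in $i$ and $Kh=r_n$, the claim is the convergence of the corresponding quantiles.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transition}}\label{A4}

Here $\Pi=e_\pm=0$. The two triangles along a horizontal side at height $y$ have the masses $\int_0^h(h-t)g(y\pm t)\,dt$. Their product is $\frac14h^4\bigl(g^2+h^2(gg''/6-g'^2/9)+O(h^3)\bigr)$, evaluated at $y$. For integer $k$, \eqref{eq:Phi} thus sharpens to
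\[
\Phi(k)=\beta_n\bigl(k^2-2k\xi_n+O(h|k|^3)\bigr).
\]
In particular $\Phi(k)\ge-C\beta_nh$ for small $\delta$. Only boundedly many diagonal levels have negative potential. Without noise we therefore have $0\le\max H\le C\beta_nh=o(1)$. By Proposition~\ref{prop:reduction}, it suffices to find the limit law of $\max H$.

Fix $\varepsilon>0$. A maximizing staircase has levels of size at most $J'=CL\ell^{2/5}$. For large $n$ and $|k|\le J'$,
\[
\Phi(k)\ge\Phi_k^\varepsilon:=\beta_n(k^2-2k\xi-\varepsilon k^2),\qquad\Phi(k+\tfrac12)\ge\Phi_k^\varepsilon-C(\varepsilon)\beta_n.
\]
Replace each diagonal side by a horizontal one. This shows that $\max H$ is at most the value $M(1)$ for the potentials $\Phi^\varepsilon$, up to an error $O(J'\sqrt{Lh}+\beta_nhJ')=o(1)$.

Suppose that $\beta_n\to\beta\in(0,\infty)$. For fixed $J$, Lemma~\ref{lem:compare}(ii) bounds $\max H$ from below, up to $o(1)$, by $M(1)$ for the potentials $\beta(k^2-2k\xi)$, $|k|\le J$. The limit in $J$ of the largest eigenvalue for the potentials $\beta(k^2-2k\xi)-\varepsilon k^2$ is finite and convex in $\varepsilon<\beta$. It is therefore continuous at $\varepsilon=0$. By Theorem~\ref{thm:cited}, both bounds tend in law to $\Lambda_{\beta,\xi}$ as $J\to\infty$ and $\varepsilon\to0$.

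Suppose that $\beta_n\to\infty$ and $|\xi|<\frac12$. Then $\max H\ge H(\boldsymbol 0)\sim\mathcal N(0,1)$. For small $\varepsilon$ we have $\Phi_k^\varepsilon\ge c\beta_nk^2$. Let a prime denote deletion of the row and column with index $0$. Inserting $2|\mathsf H_{0k}x_k|\le2|\mathsf H_{0k}|^2/\Phi_k^\varepsilon+\Phi_k^\varepsilon|x_k|^2/2$ into the quadratic form gives
\[
\lambda_{\max}(\mathsf H-\diag\Phi^\varepsilon)\le\max\bigl\{\mathsf H_{00},\ \lambda_{\max}\bigl((\mathsf H-\tfrac12\diag\Phi^\varepsilon)'\bigr)\bigr\}+2\sum_{k\ne0}\frac{|\mathsf H_{0k}|^2}{\Phi_k^\varepsilon}.
\]
The sum tends to zero in mean. The second entry of the maximum tends to $-\infty$ in probability, by Lemma~\ref{lem:TW}(i) with $\lambda=-c\beta_n/4$. So the upper bound also converges to $\mathcal N(0,1)$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{A5}

Normalization is irrelevant, so put $g=f+\varepsilon$. In this proof constants do not depend on $\varepsilon$. We write $o_\varepsilon(1)$ for a quantity that vanishes when first $\ell\to\infty$ and then $\varepsilon\to0$.

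Let $y_0$ minimize $g^2/\Psi(v)$. Comparison with $y_*$ shows that $y_0\to y_*$ and $g_0\sim\varepsilon$ as $\varepsilon\to0$. The first-order condition bounds $g'/g$ at $y_0$, while $g''/g\to\infty$ there. This gives \ref{M2}. For small $\varepsilon$ we also have $U''\ge1$ on a fixed neighbourhood of $y_*$.

Rescale the weights so that an edge at height $y$ has weight $(1+o(1))hg(y)^2$. Let $S$ be as in \ref{M3}, so that $\Cut(S)\le C\varepsilon^2\Psi(v(S))$. The rows that meet both $S$ and $S^{\mathsf c}$ then have total height $o_\varepsilon(1)$. Outside these rows all columns agree.

Suppose that some column is not cut, which cannot happen for MCut. After taking complements, it lies outside $S$. Every column that meets $S$ is then cut, and contributes $h\,o_\varepsilon(1)$ to $v(S)$. Hence $\Psi(v(S))\le v(S)\le o_\varepsilon(1)\Cut(S)/\varepsilon^2$, a contradiction. So every column is cut, and consequently $\Psi(v(S))\ge c$. In the cheapest column all cut edges lie within $o_\varepsilon(1)$ of height $y_*$. Up to complements, every column of $S$ thus agrees with $[0,y_*]$ outside a set of measure $o_\varepsilon(1)$.

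Let $hc_i$ be the weight cut within column $i$, and let $v_i$ be the share of this column that lies in $S$, measured as in the definition of $v$. By near-optimality and the concavity of $\Psi$,
\[
o(1)\ge\frac{\Cut(S)}{g_0^2}-\frac{\Psi(v(S))}{\Psi(v(y_0))}\ge h\sum_i\Bigl(\frac{c_i}{g_0^2}-1-\psi_0\bigl(v_i-v(y_0)\bigr)\Bigr)-o(1).
\]
For small $\varepsilon$, a summand is at least $\frac12$ if its column is cut more than once. If the column is cut once, at height $y$, the summand is $U(y)+o(1)\ge\frac12(y-y_0)^2+o(1)$. This proves \ref{M3}. \qed

\end{document}
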